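# Randomized Sensing against Several Intruders

Claude

*Autonomous unpublished manuscript*

## Abstract

How should sensors be scheduled when several intruders enter together, and missing any one of them is a failure? How should rescue helicopters be routed if every survivor has to be found? We study the randomized sensing game of Krause, Roper and Golovin with $r$ intruders. Each detection probability is monotone submodular and detections are independent given the deployment, so the payoff is a product of $r$ submodular functions. Best responses in this game are at least as hard as densest $k$-subgraph. We nevertheless determine its approximability, for every fixed $r$, under two standard constraints. With a budget of $k$ sensors, the approximation threshold is $(1-1/e)^r$. With pan-tilt-zoom cameras, no constant ratio is possible once $r\ge2$. Instead, if the optimal value is $v$, one can efficiently achieve $\Omega(v^{3/2})$ against two intruders and $\Omega_r(v^{r-1})$ against $r\ge3$, and both exponents are optimal. The impossibility results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

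## 1 Introduction

We consider the problem of randomizing sensors so that *all* members of a group are detected. A smuggling ring may send several couriers and need only one to get through. A rescue is complete only when the last survivor is located. Krause *et al.* [2011] modeled such tasks as a zero-sum game with a single intruder or survivor. Their RSENSE algorithm turns approximate best responses into an approximately optimal randomized strategy. For submodular objectives it achieves the ratio $1-1/e$, up to an arbitrarily small error, both for placing $k$ sensors and for pointing pan-tilt-zoom (PTZ) cameras.

A second intruder changes the problem. An optimal strategy against one intruder can be worthless against two. The payoff is no longer submodular, and even for the simplest objectives a best response is a densest $k$-subgraph. Guarantees inherited from best responses are therefore very weak.

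In this paper, we show that the game can be solved far better than this suggests, and that the answer depends sharply on whether the sensors are interchangeable.

For $k$ identical units we develop FLEETSENSE. It computes one strategy with a guarantee for every $r\le k$ at once. For sensor placement and fixed $r$, it leads to the optimal ratio $(1-1/e)^r-\varepsilon$. The main ingredient is a sharp correlation inequality for submodular functions of $k$ independent samples.

For PTZ cameras and fixed $r\ge2$ we develop CAMSENSE. If the best fully coordinated strategy has value $v$, then CAMSENSE attains $\Omega_r(v^{\theta_r})$, where

$$\theta_2=\tfrac32,\qquad \theta_r=r-1\quad(r\ge3).$$

Its cameras randomize independently. Unless $\mathrm{NP}\not\subseteq\mathrm{BPP}$ fails, no efficient algorithm attains a smaller exponent, even with arbitrary coordination.

Finally, we quantify the value of extra hardware. With $b$ copies of each camera, for $r/2\le b\le r$, the optimal exponent is $2-b/r$ under the same assumption. In particular, $r$ copies are necessary and sufficient to efficiently recover a constant fraction of the one-copy optimum.

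## 2 The Multi-Intruder Sensing Problem

Let $\mathcal V$ be a set of $n$ possible observations and $\mathcal I$ a set of $m$ incursions. A deployment $A\subseteq\mathcal V$ detects incursion $i$ with probability $F_i(A)\in[0,1]$. Each $F_i$ is monotone and submodular, has $F_i(\emptyset)=0$, and can be evaluated efficiently. We write $F(X\mid Y)=F(X\cup Y)-F(Y)$, $[r]=\{1,\dots,r\}$, and $(k)_r=k(k-1)\cdots(k-r+1)$.

The defender announces a distribution $P$ over feasible deployments. The adversary then chooses $r$ incursions, possibly with repetitions, and these are detected independently given $A$. The value of $P$ and the value of the game are

$$\mathbf V_r(P)=\min_{i_1,\dots,i_r}\ \mathbb E_{A\sim P}\prod_{\ell=1}^rF_{i_\ell}(A),\qquad v_r=\max_P\mathbf V_r(P).\tag{1}$$

The case $r=1$ is the problem of Krause *et al.* [2011]. For $\{0,1\}$-valued objectives, (1) also describes a single intruder helped by a spy who sees $A$ and can send one of $r$ messages. Each message names an incursion, and the spy selects an unguarded one if possible.

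We consider two kinds of constraints.

**Fleets.** There are $k$ identical units. Each chooses a set from a family $\mathcal C\subseteq2^{\mathcal V}$, such as the paths of bounded length, and the deployment is the union of these sets. We assume a polynomial-time subroutine that $\alpha$-approximately maximizes any monotone submodular $F$ with $F(\emptyset)=0$ over $\mathcal C$. *Sensor placement* is the case where $\mathcal C$ consists of the singletons and $\alpha=1$.

**Cameras.** The observations are partitioned into the possible settings of the cameras in a set $K$. A deployment contains at most one setting per camera.

Solving the one-intruder game is not enough. Take four locations, two sensors, and $F_i(A)=\mathbf 1[i\in A]$. A fair coin between $\{1,2\}$ and $\{3,4\}$ is optimal for $r=1$ and has $\mathbf V_2=0$, whereas a uniformly random pair has $\mathbf V_2=1/6$.

Nor can we rely on best responses in (1). For objectives $F_i(A)=\mathbf 1[i\in A]$, a best response to a uniformly random edge $(i_1,i_2)$ of a graph is a densest $k$-subgraph. Under the exponential time hypothesis, that problem cannot be approximated within $n^{1/(\log\log n)^c}$ for some constant $c$ [Manurangsi, 2017].

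What makes (1) tractable is that the adversary can combine incursions freely. By the minimax theorem it has optimal mixed strategies for $a$ and for $b$ intruders. If it plays them independently, the payoff of every fixed deployment factorizes. Hence

$$v_{a+b}\le v_av_b.\tag{2}$$

In particular, $1\ge v_1\ge v_2\ge\cdots$ and $v_r\le v_1^r$.

Our algorithms are randomized and succeed with high probability. They use two known results.

**Fact A** [Freund and Schapire, 1999; Krause *et al.*, 2011]. *Let a game have $m$ columns and payoffs $\mathbf M\in[0,B]$. Suppose that for every column distribution $Q$ we can find a row $A$ with $\mathbf M(A,Q)\ge u$. Then multiplicative weights, with $O(1+(B/\eta)^2\log m)$ such calls, finds a distribution $P$ with $\min_i\mathbf M(P,i)\ge u-\eta$.*

**Fact B** [Kawase and Sumita, 2019, Theorem 4.7]. *For a list of nonnegative monotone submodular functions and a matroid constraint, the max-min distribution has a polynomial-time $(1-1/e-\varepsilon)$-approximation, with no additive error.*

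## 3 The FLEETSENSE Algorithm

By (2), it would suffice to guard every incursion well while making detections positively correlated. A Poisson number of independent units does exactly that. The difficulty is that we own only $k$ units, and the value to be preserved may be tiny.

An *intensity* $x$ is a nonnegative weighting of $\mathcal C$, with total weight $|x|$. Let $R_x$ be the union of a Poisson($|x|$) number of independent draws from $x/|x|$. Equivalently, each $A\in\mathcal C$ joins the union independently with probability $1-e^{-x_A}$. Put $f_i(x)=\mathbb E F_i(R_x)$.

FLEETSENSE grows an intensity of weight $k$ by continuous greedy, choosing each direction with Fact A. Every unit then draws its set independently from $x/k$.

**Theorem 1.** *For a fleet of $k$ units with an $\alpha$-approximate subroutine, and $\varepsilon\in(0,1)$, FLEETSENSE runs in time polynomial in $n,m,k,1/\alpha$ and $1/\varepsilon$. Its strategy $P$ satisfies, simultaneously for all $r\le k$,*

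$$\mathbf V_r(P)\ \ge\ \frac{(k)_r}{k^r}\Big((1-\varepsilon)(1-e^{-\alpha})\Big)^r\,v_r .$$

We use the following consequence of submodularity. For sets $X_1,\dots,X_t$ and $T\subseteq[t]$,

$$F\Big(\bigcup_{a\in T}X_a\Big)\ \ge\ \sum_{a\in T}F(X_a\mid X_1\cup\dots\cup X_{a-1}),\tag{3}$$

with equality for $T=[t]$. The first lemma specifies the algorithm. It adapts multi-objective continuous greedy [Chekuri *et al.*, 2010; Calinescu *et al.*, 2011].

**Lemma 1.** *Within the stated time, one can find $x$ with $|x|=k$ and $f_i(x)\ge(1-\varepsilon)(1-e^{-\alpha})v_1$ for all $i$.*

*Proof.* Calling the subroutine on $\mathbf 1[s\in A]$ either finds a set $A_s\in\mathcal C$ containing $s$, or shows that $s$ can be deleted. Let $\mu=\min_i\max_sF_i(\{s\})$. Then $\mu/n\le v_1\le n\mu$, so we may assume $\mu>0$. Set

$$\delta=\varepsilon/4,\qquad B=2n^3\mu/\delta,\qquad \eta=\delta\alpha\mu/n\le\delta\alpha v_1 .$$

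Let $x^0$ place weight $\delta/n$ on $A_s$ for each $s$. If $F_i(\mathcal V)>B$, then some singleton has value above $B/n$, and $f_i(x^0)\ge\frac{\delta}{2n}\cdot\frac Bn\ge v_1$. Set these incursions aside. The remaining functions are bounded by $B$, and $B/\eta$ is polynomial.

Start from $x=0$ and perform $T=\lceil k^2B/\eta\rceil$ steps. In each step, consider the game with rows $A\in\mathcal C$ and payoffs

$$\mathbf M(A,i)=\mathbb E\big[\alpha F_i(R_x)+kF_i(A\mid R_x)\big].$$

Replace $\mathbb E$ by an empirical average $\hat{\mathbb E}$ to obtain $\hat{\mathbf M}$. By Hoeffding's inequality and a union bound over at most $2^nm$ entries, polynomially many samples make all entries accurate to within $\eta$ with high probability.

Given $Q$, let $F_Q=\sum_iQ(i)F_i$. Some union of $k$ members of $\mathcal C$ has $F_Q$-value at least $v_1$. By submodularity,

$$k\max_{A\in\mathcal C}\hat{\mathbb E}F_Q(A\mid R_x)\ \ge\ v_1-\hat{\mathbb E}F_Q(R_x).$$

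The subroutine therefore finds $A$ with $\hat{\mathbf M}(A,Q)\ge\alpha v_1$. Fact A gives a distribution $P'$ with $\mathbf M(P',i)\ge\alpha v_1-2\eta$ for all remaining $i$. We add $(k/T)P'$ to $x$.

This adds at least one draw from $P'$ with probability at least $k/T-k^2/T^2$. Hence $f_i$ increases by at least

$$\frac1T\Big(\alpha v_1-\alpha f_i(x)-2\eta-\frac{k^2B}{T}\Big)\ \ge\ \frac\alpha T\big((1-3\delta)v_1-f_i(x)\big).$$

After $T$ steps, $f_i(x)\ge(1-e^{-\alpha})(1-3\delta)v_1$. By (3), keeping each draw independently with probability $1-\delta$ keeps at least a $1-\delta$ fraction of the expected value. So $(1-\delta)x+kx^0$ has weight $k$ and meets the bound for every incursion. □

The second lemma shows that fixing the number of units costs at most the probability of a collision among $r$ random choices of a unit.

**Lemma 2.** *Let $X_1,X_2,\dots$ be i.i.d. random subsets of $\mathcal V$, and let $U_t=X_1\cup\dots\cup X_t$. Let $k\ge r$, and let $N$ be an independent Poisson variable with mean $k$. Any monotone submodular $F_1,\dots,F_r$ vanishing on $\emptyset$ satisfy*

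$$\mathbb E\prod_{j=1}^rF_j(U_k)\ \ge\ \frac{(k)_r}{k^r}\prod_{j=1}^r\mathbb E F_j(U_N).$$

*Proof.* Let $g(t)=\mathbb E\prod_jF_j(U_t)$ and $\Delta(t)=g(t+1)-g(t)$. With $X$ a fresh draw,

$$\Delta(t)=\sum_{J\subsetneq[r]}\mathbb E\Big[\prod_{j\in J}F_j(U_t)\prod_{j\notin J}F_j(X\mid U_t)\Big].$$

Take $s\le t$ with $t\ge r-1$. Realize $U_s$ by choosing $s$ of the indices in $[t]$ uniformly at random. Replacing $U_t$ by $U_s$ can only increase the marginal factors.

For the factors with $j\in J$, apply (3) and expand the product. Every monomial is nonnegative and involves at most $r-1$ indices. It therefore survives the subsampling with probability at least $(s)_{r-1}/(t)_{r-1}$. Thus

$$\Delta(s)\ \ge\ \frac{(s)_{r-1}}{(t)_{r-1}}\,\Delta(t).\tag{4}$$

Let $\beta=\Delta(k)/\big(r\,(k)_{r-1}\big)$. Since $(t+1)_r-(t)_r=r\,(t)_{r-1}$, inequality (4) shows that $g(t)-\beta(t)_r$ is nondecreasing up to $t=k$ and nonincreasing afterwards. Comparing $t=0$ with $t=k$ gives $\beta\le g(k)/(k)_r$. Comparing $t=N$ with $t=k$, and using $\mathbb E(N)_r=k^r$, gives

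$$\mathbb E g(N)\ \le\ g(k)+\beta\big(k^r-(k)_r\big)\ \le\ \frac{k^r}{(k)_r}\,g(k).$$

Finally, the indicators of which sets occur among $X_1,\dots,X_N$ are independent, and each $F_j(U_N)$ is a nonnegative increasing function of them. Such functions are positively correlated [Harris, 1960], so $\mathbb Eg(N)\ge\prod_j\mathbb EF_j(U_N)$. □

The factor $(k)_r/k^r$ is sharp. It is approached when $X_t$ is a uniform singleton and the $F_j$ count the elements in $r$ large disjoint regions.

*Proof of Theorem 1.* Apply Lemma 2 to draws from $x/k$, for which $U_N$ is distributed as $R_x$. Then use Lemma 1 and $v_1^r\ge v_r$. □

**Corollary 1.** *For fixed $r$ and $\varepsilon>0$, sensor placement has a polynomial-time $\big((1-1/e)^r-\varepsilon\big)$-approximation, for every budget $k$.*

*Proof.* Assume $\varepsilon<1$. If $k\le r^2/\varepsilon$, the payoff matrix has polynomial size and we solve the game by linear programming. Otherwise $(k)_r/k^r\ge1-\varepsilon/2$, and we apply Theorem 1 with accuracy $\varepsilon/(2r)$. □

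## 4 The CAMSENSE Algorithm

For cameras, $v_1$ no longer predicts $v_r$. One camera that can watch either of two doors has $v_1=1/2$ and $v_2=0$. We have to account for intruders who compete for the same camera. The idea is to express Hall's matching condition through submodular *virtual incursions*, and to solve the one-intruder game against these.

For $D\subseteq K$, let $A_D$ be the settings in $A$ that belong to cameras in $D$. Fix a tuple $(i_1,\dots,i_j)$ with $j\le r$. For a nonempty *block* $S\subseteq[j]$, define

$$H_S(A)=\begin{cases}F_{i_\ell}(A)&\text{if }S=\{\ell\},\\[2pt] \max_{s\in A}\prod_{\ell\in S}F_{i_\ell}(\{s\})&\text{if }|S|\ge2,\end{cases}$$

with $H_S(\emptyset)=0$. Each $H_S$ is monotone submodular, and $H_S(A)\le\prod_{\ell\in S}F_{i_\ell}(A)$.

A *test* for a partition $\pi$ of $[j]$ is a pair $(\mathcal J,Z)$ with $\mathcal J\subseteq\pi$, $Z\subseteq K$ and $|Z|<|\mathcal J|$. A *virtual incursion of order $j$* consists of a $j$-tuple together with one test $(\mathcal J_\pi,Z_\pi)$ for every partition $\pi$. Its objective is

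$$G(A)=\sum_\pi\ \sum_{S\in\mathcal J_\pi}H_S(A_{K\setminus Z_\pi}).$$

These functions are monotone submodular. For fixed $r$ there are polynomially many of them.

For each $j\le r$, CAMSENSE uses Fact B to find a $\frac12$-approximate strategy $P_j$ against the virtual incursions of order $j$. It forms $\bar P=\frac1r\sum_jP_j$. Each camera then draws its setting independently from its own marginal under $\bar P$.

**Theorem 2.** *Fix $r\ge2$, and let $\gamma=1/(4r^{2r+3})$ and $c_r=(\gamma/r)^r$. On camera instances, CAMSENSE runs in polynomial time, and its strategy $P$ satisfies*

$$\mathbf V_2(P)\ge c_2\,v_1v_2\ge c_2\,v_2^{3/2}\quad(r=2),\qquad\quad \mathbf V_r(P)\ge c_r\,v_r^{\,r-1}\quad(r\ge3).$$

Let $R\sim P$. We first show that all virtual incursions are well guarded.

**Lemma 3.** *Every virtual incursion of order $j$ has $\mathbb EG(R)\ge v_j/(4r^{r+1})$.*

*Proof.* We claim that $G(A)\ge r^{-r}\prod_{\ell\le j}F_{i_\ell}(A)$ for every deployment $A$.

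Call $\ell$ *concentrated* if some $s\in A$ has $F_{i_\ell}(\{s\})\ge F_{i_\ell}(A)/r$, and choose one such setting for it. Let $\pi$ group the concentrated indices by their chosen settings, leaving the other indices as singletons. Consider the test $(\mathcal J,Z)$ that $G$ assigns to $\pi$.

Suppose $\mathcal J$ contains a singleton $\{\ell\}$ that is not concentrated. Removing $|Z|\le r-1$ settings then leaves $F_{i_\ell}(A_{K\setminus Z})\ge F_{i_\ell}(A)/r$. Otherwise, the blocks of $\mathcal J$ have chosen settings of distinct cameras. One of these cameras lies outside $Z$, and its block has $H_S(A_{K\setminus Z})\ge\prod_{\ell\in S}\big(F_{i_\ell}(A)/r\big)$. As all $F_i\le1$, the claim follows in both cases.

The virtual game of order $j$ thus has value at least $r^{-r}v_j$. Hence $\mathbb E_{\bar P}G\ge v_j/(2r^{r+1})$.

It remains to apply the usual correlation gap argument (cf. Agrawal *et al.*, 2010). Order the cameras and draw $A\sim\bar P$ independently of $R$. Then

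$$G(A)\le G(R)+\sum_cG(A_{\{c\}}\mid R_{\{c'<c\}}).$$

The sum has the same expectation as $\sum_cG(R_{\{c\}}\mid R_{\{c'<c\}})=G(R)$. Therefore $\mathbb E_{\bar P}G\le2\,\mathbb EG(R)$. □

Now fix the adversary's tuple $(i_1,\dots,i_r)$, assume $v_r>0$, and put $t_j=\gamma v_j$. For a block $S\subseteq[r]$, the function $h_S(D)=\mathbb EH_S(R_D)$ is monotone submodular on $K$. Define the weights

$$w(S,c)=h_S(\{c\})\quad(c\in K),\qquad w(S,*)=\min_{|Z|\le r-1}h_S(K\setminus Z).$$

The label $*$ stands for protection that survives the loss of any $r-1$ cameras. Note that

$$w(\{\ell\},c)\ge w(S,c)\qquad\text{for }\ell\in S,\ c\in K.\tag{5}$$

A *plan* for $J\subseteq[r]$ partitions $J$ into blocks and gives each block a label $c_S\in K\cup\{*\}$, using no camera twice. The label $*$ may be reused. The *worth* of the plan is $\prod_Sw(S,c_S)$. It is a *$t$-plan* if every factor is at least $t$.

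**Lemma 4.** *Every nonempty $J\subseteq[r]$ has a $t_{|J|}$-plan.*

*Proof.* Write $t=t_{|J|}$. For each partition of $J$, choose the test minimizing $\sum_{S\in\mathcal J}h_S(K\setminus Z)$. Apply Lemma 3 to the resulting virtual incursion. There are at most $r^r$ partitions, so for one of them, $\pi$, every test has sum at least $r^2t$. Each test for $\pi$ therefore contains a block with $h_S(K\setminus Z)\ge rt$.

Let $Z^*$ attain $w(S,*)$. Monotonicity and subadditivity give

$$h_S(K\setminus Z)\le w(S,*)+\sum_{c\in Z^*\setminus Z}w(S,c).$$

So this block has weight at least $t$ at $*$ or at a camera outside $Z$.

Label with $*$ every block of $\pi$ that has $w(S,*)\ge t$. Join each remaining block to the cameras where its weight is at least $t$. If a family $\mathcal J$ of these blocks had a neighborhood $Z$ with $|Z|<|\mathcal J|$, the test $(\mathcal J,Z)$ would contradict the preceding paragraph. Hall's theorem now supplies distinct cameras. □

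Lemma 4 alone would lead to the exponent $r$. The next lemma combines plans of different sizes to reach the optimal exponent.

**Lemma 5.** *The set $[r]$ has a plan of worth at least $\min\{t_r^{\,r-1},\ t_r\,t_{r-1}^{\,r-2}\,t_1\}$.*

*Proof.* We first show an improvement step: if $J$ has a $t$-plan with $t\le t_1$, then it has a $t$-plan of worth at least $t^{|J|-1}t_1$.

This is immediate if the plan has fewer than $|J|$ blocks. Otherwise all blocks are singletons. By Lemma 4, each index has a favorite label of weight at least $t_1$. If some favorite is $*$ or an unused camera, move that index to it. If not, let each index point to the current holder of its favorite, and trade along a cycle, which may be a loop. In either case some factor is now at least $t_1$, and all factors remain at least $t$.

Now take a $t_r$-plan for $[r]$. If it has fewer than $r$ blocks, we are done. So suppose that it consists of singletons, with labels $c^1,\dots,c^r$. Define

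$$\Gamma(J)=\{c\in K:\ w(\{\ell\},c)\ge t_{r-1}\text{ for some }\ell\in J\}.$$

By Lemma 4, every proper subset $J$ of $[r]$ has a $t_{r-1}$-plan. By (5), any such plan uses only cameras in $\Gamma(J)$.

*Case 1: some $c^\ell\notin\Gamma([r])$.* This includes $c^\ell=*$. Take an improved $t_{r-1}$-plan for $[r]\setminus\{\ell\}$, and add the block $\{\ell\}$ with label $c^\ell$. No camera is used twice, and the worth is at least $t_r\,t_{r-1}^{\,r-2}\,t_1$.

*Case 2: all $c^\ell\in\Gamma([r])$.* Then $|\Gamma([r])|\ge r$. Let $J$ be inclusion-maximal with $|\Gamma(J)|<|J|$, or let $J=\emptyset$ if there is no such set. Note that $J\ne[r]$. Every nonempty $J'$ disjoint from $J$ satisfies

$$|\Gamma(J')\setminus\Gamma(J)|=|\Gamma(J\cup J')|-|\Gamma(J)|\ge|J'|.$$

By Hall's theorem, $[r]\setminus J$ can be matched to cameras outside $\Gamma(J)$ with weights at least $t_{r-1}$. Together with a $t_{r-1}$-plan for $J$, this is a $t_{r-1}$-plan for $[r]$. Improving it gives worth at least $t_{r-1}^{\,r-1}t_1\ge t_r\,t_{r-1}^{\,r-2}\,t_1$. □

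*Proof of Theorem 2.* Take the plan from Lemma 5. We assign disjoint camera sets $D_S$ to its blocks. A block labeled by a camera receives that camera. The blocks labeled $*$ divide the other cameras in round-robin order, each taking on its turn an available camera of largest marginal gain for its own $h_S$.

Consider a block $S$ labeled $*$, and let $Z$ be the set of cameras gone before its first turn. Then $|Z|\le r-1$. After each pick of $S$, the other blocks take at most $r-1$ cameras before its next turn. By the greedy rule and submodularity, each of those adds no more to the final set $D_S$ than that pick gained. Summing over the picks,

$$w(S,*)\le h_S(K\setminus Z)\le r\,h_S(D_S).$$

Consequently,

$$\mathbb E\prod_{\ell}F_{i_\ell}(R)\ \ge\ \mathbb E\prod_SH_S(R_{D_S})\ =\ \prod_Sh_S(D_S)\ \ge\ c_r\min\{v_r^{\,r-1},\ v_r\,v_{r-1}^{\,r-2}\,v_1\}.$$

The first step uses monotonicity and the definition of $H_S$. The second uses independence of the cameras, and the third uses Lemma 5.

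For $r=2$, the minimum is $v_2v_1$, and $v_1\ge\sqrt{v_2}$ by (2). For $r\ge3$, inequality (2) gives $v_r\,v_{r-1}^{\,r-3}\,(v_{r-1}v_1)\ge v_r^{\,r-1}$. □

### 4.1 Trading Off Hardware and Performance

Suppose we install $b$ copies of every camera, so that $b$ of its settings can be used at once. We keep the one-copy optimum $v_r$ as the benchmark.

**Corollary 2.** *For fixed $r\ge2$ and integer $b$ with $r/2\le b\le r$, a $b$-copy strategy of value $\Omega_r\big(v_r^{\,2-b/r}\big)$ can be found in polynomial time.*

*Proof.* Run the two-intruder CAMSENSE strategy independently on each copy of the network. It achieves $\Omega(v_1v_2)$ against any pair. By Lemma 3 it also achieves $\Omega(v_1)$ against any single intruder, because the virtual incursions of order one are the $F_i$ themselves.

Split the intruders into $r-b$ pairs and $2b-r$ singles, and charge each group to its own copy. Up to a constant, the payoff is at least

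$$\big(v_2^{\,r-b}v_1^{\,2b-r}\big)\,v_1^{\,r-b}\ \ge\ v_r\cdot v_r^{(r-b)/r},$$

by (2). □

## 5 Hardness Results

Three questions remain:

1. Can the ratio $(1-1/e)^r$ for sensor placement be improved?
2. Can coordinated cameras efficiently achieve an exponent below $\theta_r$?
3. Are fewer than $r$ copies enough for a constant ratio?

The answer to each is no. Throughout this section, $F_i(A)=1$ if some observation in $A$ *sees* $i$, and $F_i(A)=0$ otherwise.

### 5.1 Setup

A Label Cover instance is a bipartite graph $(U,Y,E)$ with alphabets $\Sigma_U,\Sigma_Y$ and a map $\rho_{uy}:\Sigma_U\to\Sigma_Y$ on each edge. A labeling satisfies the edge $uy$ if $\rho_{uy}(a_u)=a_y$. For every constant $\delta>0$, it is NP-hard to distinguish fully satisfiable instances (YES) from those in which at most a $\delta$ fraction of the edges can be satisfied (NO). This holds with degrees and alphabet sizes bounded in terms of $\delta$ [Arora *et al.*, 1998; Raz, 1998; Feige, 1998].

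Fix constants $q\le r$ and $L$. A *cell* is a tuple $z=(y,u_1,\dots,u_q,\varphi)$, where the $u_j$ are neighbors of $y$, not necessarily distinct, and $\varphi:\Sigma_Y\to[L]$ is a function. In a *random cell*, $y$ is drawn in proportion to its degree, and then the $u_j$ and $\varphi$ are drawn uniformly and independently.

For each $u\in U$, create a camera with *label settings* $(a,\sigma)\in\Sigma_U\times[L]^r$. Such a setting *lights* position $j$ of cell $z$ if $u_j=u$ and $\varphi(\rho_{uy}(a))$ is an entry of $\sigma$.

**Lemma 6.** *(i) In the YES case, there is a distribution over label settings, one per camera, under which any $\ell\le r$ given cells have all their positions lit with probability at least $L^{-\ell}$.*

*(ii) In the NO case, fix at most $r$ label settings per camera and draw a random cell. Except with probability $r^4\delta$ over $(y,u_1,\dots,u_q)$, the positions are lit independently over the choice of $\varphi$, each with probability at most $r^2/L$.*

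*Proof.* For (i), use a satisfying labeling and one uniformly random $\sigma$ shared by all cameras. The $t$-th cell is fully lit whenever $\sigma_t$ equals that cell's value $\varphi(a_y)$.

For (ii), the settings give each $u$ a list of at most $r$ labels. Let $\kappa$ be the probability that the lists of two independent random neighbors of $y$ have a common projection at $y$. Label each $u$ randomly from its list. Label each $y$ by projecting a fresh random label of a random neighbor. Use arbitrary labels where a list is empty. This satisfies an expected fraction at least $\kappa/r^2$ of the edges, so $\kappa\le r^2\delta$.

By a union bound, the $q$ projected lists are pairwise disjoint except with probability $r^4\delta$. When they are disjoint, different positions depend on different coordinates of $\varphi$. Each setting lights a given position with probability at most $r/L$. □

### 5.2 Results

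**Theorem 3.** *Fix $r\ge2$. There is a constant $C_r$ for which the following distinctions are NP-hard.*

*(a) For sensor placement and any $\varepsilon>0$: between $v_r=1$ and $v_r\le(1-1/e+\varepsilon)^r$.*

*(b) For cameras, any $1\le b<r$, and arbitrarily small constants $v>0$: between $v_r\ge v$ and the case that every $b$-copy strategy has value at most $C_rv^{2-b/r}$.*

*(c) For cameras, $r\ge3$, and arbitrarily small constants $v>0$: between $v_r\ge v$ and $v_r\le C_rv^{r-1}$.*

*Proof.* (a) It is NP-hard to distinguish set systems in which $k$ sets cover everything from those in which any $k$ sets cover at most a $1-1/e+\varepsilon$ fraction [Feige, 1998]. Take the sets as locations and the elements as incursions. In the first case $v_r=1$. In the second, $v_1\le1-1/e+\varepsilon$, and (2) applies.

(b) Take $q=r$ and $L=p^2$ for a large integer $p$. Each cell $z$ receives incursions $(z,j,d)$ for $j\in[r]$ and $d\in[p]$. It also receives a *local camera*, whose setting $(j,d)$ sees only $(z,j,d)$. A label setting that lights position $j$ of $z$ sees $(z,j,d)$ for every $d$.

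In the YES case, use Lemma 6(i), and point the local cameras uniformly and independently. Given a tuple, suppose that $s$ cells contain exactly one of its distinct incursions and $\ell$ cells contain more. Then $s+2\ell\le r$. Rely on local cameras in the former cells and on full lighting in the latter. This succeeds with probability at least

$$(rp)^{-s}p^{-2\ell}\ \ge\ (rp)^{-r}=:v.$$

In the NO case, fix any $b$-copy deployment. The adversary draws a random cell and attacks $(z,1,d_1),\dots,(z,r,d_r)$ with independent uniform $d_j$. Let $\lambda_j$ indicate that position $j$ is lit. The copies of the local camera touch at most $b$ positions. Given $z$, the defender therefore succeeds with probability at most

$$\sum_{T\subseteq[r],\,|T|=b}\ \prod_{j\in T}\Big(\lambda_j+\frac rp\Big)\prod_{j\notin T}\lambda_j .$$

By Lemma 6(ii), the overall success probability is at most

$$2^r\Big(\frac{2r^2}{p}\Big)^b\Big(\frac{r^2}{p^2}\Big)^{r-b}+r^4\delta .$$

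With $\delta=p^{-2r}$, this is $O_r(p^{-(2r-b)})=O_r(v^{2-b/r})$.

(c) Take $q=r-1$ and $L\ge2^r$. Each cell $z$ receives the $r$ incursions $(z,0),(z,1),\dots,(z,q)$. Read the positions $1,\dots,q$ cyclically. A label setting that lights position $j$ sees $(z,0)$ and $(z,j+1)$.

There are no local cameras. Instead, camera $u$ has additional *switch settings*. A switch setting assigns a bit to every pair $(z,j)$ with $u_j=u$. Bit $1$ sees $(z,j)$, and bit $0$ sees $(z,0)$. Since degrees and alphabets are bounded, each camera has a constant number of settings.

In the YES case, toss a fair coin between the distribution of Lemma 6(i) and independent uniform switch settings. A tuple consisting of an entire cell is seen under the first option with probability at least $1/L$.

Any other tuple omits an incursion from every cell. For each $(z,j)$ in the tuple with $j\ge1$, require bit $(z,j)$ to be $1$. For each $(z,0)$ in the tuple, choose an omitted $(z,j)$ and require its bit to be $0$. These are at most $r$ requirements on distinct bits. Under the second option they hold with probability at least $2^{-r}\ge1/L$. Hence $v_r\ge1/(2L)=:v$.

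In the NO case, the adversary attacks an entire random cell. Suppose that a deployment sees all of it. Since $(z,0)$ is seen, some position $j$ does not have bit $1$: either its bit is $0$, or its camera uses a label setting. Then $(z,j)$ can only be seen because position $j-1$ is lit. The camera at position $j-1$ thus uses a label setting, so that position does not have bit $1$ either. Continuing around the cycle, all $q$ positions are lit.

By Lemma 6(ii), this has probability at most $(r^2/L)^{r-1}+r^4\delta$. With $\delta=L^{-r}$, this is $O_r(v^{r-1})$. □

The value of any efficiently samplable strategy can be estimated to any constant accuracy by testing all $m^r$ tuples. An algorithm that beat the ratio $(1-1/e)^r$ by a constant, or improved an exponent in Theorem 2 or Corollary 2, would therefore place NP in BPP. The exponent $3/2$ is the case $r=2$, $b=1$ of part (b).

## 6 Related Work

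Krause *et al.* [2011] introduced the one-intruder game and the use of approximate best responses to solve it. Chen *et al.* [2017] developed this reduction for general objectives, and Kawase and Sumita [2019] removed the additive error. Applied directly to (1), these methods inherit the approximation factor of densest $k$-subgraph. Wilder [2018] handles exponentially many adversarial strategies, but requires each payoff to be submodular, which a product is not. Xu [2016] shows that exact equilibria and exact best responses are equivalent for security games with arbitrary target payoffs. Our separation concerns approximation, and it relies on the adversary being free to choose every tuple.

Several simultaneous attacks are considered by Korzhyk *et al.* [2011] and Dahan *et al.* [2022]. Their payoffs add over the attacks, so the probability of joint detection plays no role.

The closest work is that of Xu *et al.* [2015] on information leakage, where each resource guards one target and the status of one target is revealed. They observe that optimizing over pairwise marginals contains densest $k$-subgraph. They also prove that independent sampling protects each pair of targets with nearly product probability. Lemma 2 can be viewed as a counterpart of that estimate for any number of arbitrary monotone submodular functions. We are not aware of earlier guarantees or lower bounds for the camera version of (1).

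Several ingredients are borrowed. Continuous greedy and its $1-e^{-\alpha}$ analysis are due to Calinescu *et al.* [2011], and its multi-objective form to Chekuri *et al.* [2010]. Matching valuable items and dividing the rest is familiar from submodular Nash welfare [Garg *et al.*, 2020]. The round-robin argument comes from fair division [Barman and Krishnamurthy, 2020]. Lemma 5 uses a top trading cycle [Shapley and Scarf, 1974] and the Hall argument behind Tarsi's lemma on minimally unsatisfiable formulas [Aharoni and Linial, 1986]. The random hashing of labels in Section 5 follows the spirit of the partition systems of Feige [1998].

## 7 Conclusions

We studied randomized sensing when all $r$ intruders must be detected. Sensor placement and camera control, which have the same approximation threshold for one intruder, separate at two. For fixed $r$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, placement has threshold $(1-1/e)^r$, while cameras have optimal exponent $3/2$ for $r=2$ and $r-1$ for $r\ge3$.

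Our results are theoretical. In particular, the constant $c_r$ and the running time of CAMSENSE deteriorate quickly with $r$, and we have not optimized them. The optimal exponents for $1<b<r/2$ copies, and for general matroid constraints, remain open.

## References

[Agrawal *et al.*, 2010] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. In *SODA*, 2010.

[Aharoni and Linial, 1986] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory Ser. A*, 43, 1986.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[Barman and Krishnamurthy, 2020] S. Barman and S. K. Krishnamurthy. Approximation algorithms for maximin fair division. *ACM Trans. Econ. Comput.*, 8(1), 2020.

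[Calinescu *et al.*, 2011] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

[Chekuri *et al.*, 2010] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[Chen *et al.*, 2017] R. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In *NIPS*, 2017.

[Dahan *et al.*, 2022] M. Dahan, L. Sela, and S. Amin. Network inspection for detecting strategic attacks. *Operations Research*, 2022. arXiv:1705.00349.

[Feige, 1998] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[Freund and Schapire, 1999] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

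[Garg *et al.*, 2020] J. Garg, P. Kulkarni, and R. Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. In *SODA*, 2020.

[Harris, 1960] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.

[Kawase and Sumita, 2019] Y. Kawase and H. Sumita. Randomized strategies for robust combinatorial optimization. In *AAAI*, 2019. Theorem numbering follows arXiv:1805.07809.

[Korzhyk *et al.*, 2011] D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. In *IJCAI*, 2011.

[Krause *et al.*, 2011] A. Krause, A. Roper, and D. Golovin. Randomized sensing in adversarial environments. In *IJCAI*, 2011.

[Manurangsi, 2017] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

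[Shapley and Scarf, 1974] L. Shapley and H. Scarf. On cores and indivisibility. *J. Math. Econ.*, 1(1), 1974.

[Wilder, 2018] B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. In *AAAI*, 2018.

[Xu, 2016] H. Xu. The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. In *EC*, 2016.

[Xu *et al.*, 2015] H. Xu, A. X. Jiang, A. Sinha, Z. Rabinovich, S. Dughmi, and M. Tambe. Security games with information leakage: Modeling and computation. In *IJCAI*, 2015.
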